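\documentclass[a4paper,10pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator{\relint}{ri}
\DeclareMathOperator{\dom}{dom}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ms}{\mathcal{S}}
\newcommand{\ma}{\mathcal{A}}
\newcommand{\mg}{\mathcal{G}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\vk}{V^{\pi_k}}
\newcommand{\vkp}{V^{\pi_{k+1}}}
\newcommand{\ps}[1]{\langle #1\rangle}
\newcommand{\go}{\mathsf{go}}
\newcommand{\stay}{\mathsf{stay}}

\title{A Short Convergence Proof for Policy Mirror Descent with Lookahead}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Policy Mirror Descent with lookahead depth $h$ ($h$-PMD) solves a Markov Decision Process with discount factor $\gamma$ at the dimension-free linear rate $\gamma^h$. Protopapas and Barakat proved this using the three-point descent lemma, an induction on powers of a Bellman operator and a passage to the limit. We prove their theorem, with the same hypotheses and constants, without any of these three steps. The proof uses one chain of three inequalities, and all it needs from the Bregman divergence is that it is nonnegative. The same chain gives their bound for inexact $h$-PMD. We also show that the discarded geometry could not have improved the result: for every $h\ge2$, the factor $1/(1-\gamma)$ in the theorem is optimal, already for the Kullback--Leibler divergence.
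\end{abstract}

\section{Introduction}

Policy Mirror Descent (PMD) modifies Policy Iteration (PI) by charging the new policy for its Bregman divergence from the old one. With adaptive stepsizes it keeps the linear rate $\gamma$ of PI \cite{johnson}. Protopapas and Barakat \cite{pb} combined PMD with the $h$-step greedy improvement studied in \cite{efroni18}. Their main theorem \cite[Theorem~4.1]{pb} states that the resulting algorithm, $h$-PMD, converges at the rate $\gamma^h$.

Their proof has three stages. The first imports the three-point descent lemma from convex optimization to show that the new policy is nearly greedy. The second turns this into a bound on the value of the new policy, by applying its Bellman operator $n$ times, tracking the accumulated error inductively and letting $n\to\infty$. The third applies the contraction property.

We replace the first two stages by a single estimate on the number
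\[
m=\max_{s}\,\bigl(\T^h\vk-\vkp\bigr)(s),
\]
the largest amount by which the new policy falls short of the value computed by the lookahead. The definition of the update gives $m\le c_k+\gamma m$, where $c_k$ is the tolerance in the stepsize rule. This leads to the following results.

\begin{itemize}
\item We prove the main theorem of \cite{pb} at full strength, with no auxiliary lemma, no convex analysis and no limit (Sec.~\ref{sec:exact}). The proof is valid for any nonnegative penalty in place of the Bregman divergence.
\item We show that the factor $1/(1-\gamma)$ produced by this proof cannot be lowered when $h\ge 2$ (Sec.~\ref{sec:sharp}). This example is not needed for the proof.
\item We obtain the inexact theorem of \cite{pb} from the same argument, with $c_k$ replaced by $c_k+2b$ when the action values are known up to an error $b$ (Sec.~\ref{sec:inexact}).
\end{itemize}

\section{Preliminaries}

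\noindent\textbf{Notation.} We write $\Delta(\mathcal X)$ for the set of probability vectors on a finite set $\mathcal X$, and $\relint$ for the relative interior. Inequalities between vectors are component-wise. A scalar added to a vector is added to each component.

\medskip
\noindent\textbf{Markov Decision Process (MDP) and value functions.} The MDP has finite state and action sets $\ms$ and $\ma$, transition kernel $P$, rewards $r(s,a)\in[0,1]$ and discount factor $\gamma\in(0,1)$. A policy $\pi\in\Pi:=\Delta(\ma)^{\ms}$ draws its action in state $s$ from $\pi_s=\pi(\cdot|s)$. Its value is $V^\pi(s)=\mathbb E_\pi[\sum_{t\ge0}\gamma^tr(s_t,a_t)\mid s_0=s]$. The optimal value is $V^\star(s)=\max_\pi V^\pi(s)$, so $V^\pi\le V^\star$.

\medskip
\noindent\textbf{Bellman operators.} For $V\in\R^{\ms}$, put $(PV)(s,a)=\sum_{s'}P(s'|s,a)V(s')$ and
\[
(\T^\pi V)(s)=\sum_{a}\pi(a|s)\,(r+\gamma PV)(s,a),\qquad (\T V)(s)=\max_{a}\,(r+\gamma PV)(s,a).
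\]
Thus $\T^\pi V\le\T V$. The Bellman equations are $\T^\pi V^\pi=V^\pi$ and $\T V^\star=V^\star$ \cite{puterman}. We need one further property. For $U,V\in\R^{\ms}$ and a real number $x$ of either sign,
\begin{equation}\label{eq:shift}
U\le V+x\quad\Longrightarrow\quad \T^\pi U\le\T^\pi V+\gamma x\quad\text{and}\quad\T U\le\T V+\gamma x .
\end{equation}
Indeed, $r+\gamma PU\le r+\gamma PV+\gamma x$ because each $P(\cdot|s,a)$ is a probability vector, and one then averages or maximizes over $a$. The case $x=0$ is monotonicity.

\section{A Refresher on PMD with Lookahead}

Fix an integer $h\ge1$. The lookahead action value of $\pi$ and the set of $h$-greedy policies for $V$ are
\[
Q_h^\pi=r+\gamma P\T^{h-1}V^\pi,\qquad \mg_h(V)=\{\pi\in\Pi:\T^\pi\T^{h-1}V=\T^hV\}.
\]
Let $\phi$ be a mirror map of Legendre type with $\Delta(\ma)\subset\dom\phi$. Its Bregman divergence is
\[
D_\phi(p,q)=\phi(p)-\phi(q)-\ps{\nabla\phi(q),p-q}\ge0 .
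\]
For two policies, $D_\phi(\pi,\pi')$ is the vector with components $D_\phi(\pi_s,\pi'_s)$. Given stepsizes $\eta_k>0$, the algorithm of \cite{pb} is
\begin{equation}\label{eq:hpmd}
\pi_{k+1}\in\argmax_{\pi\in\Pi}\Bigl\{\T^\pi\T^{h-1}\vk-\frac1{\eta_k}D_\phi(\pi,\pi_k)\Bigr\}.\tag{$h$-PMD}
\end{equation}
Component $s$ of this objective is $\ps{Q_h^{\pi_k}(s,\cdot),\pi_s}-D_\phi(\pi_s,\pi^k_s)/\eta_k$, where $\pi_s^k=\pi_k(\cdot|s)$. It depends on $\pi$ only through $\pi_s$, and $\pi_{k+1}$ maximizes all components at once. Appendix~\ref{app:defined} recalls why the iterates exist.

\section{Exact Policy Mirror Descent with Lookahead}\label{sec:exact}

\subsection{Convergence Analysis}

\begin{theorem}[Exact $h$-PMD; {\cite[Theorem~4.1]{pb}}]\label{thm:exact}
Run \eqref{eq:hpmd} from $\pi_0\in\relint(\Pi)$. Suppose that, for some positive numbers $c_k$,
\[
\eta_k\ge\frac1{c_k}\Bigl\lVert\min_{\pi\in\mg_h(\vk)}D_\phi(\pi,\pi_k)\Bigr\rVert_\infty,
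\]
with the minimum taken in each state separately. Then, for all $k\ge0$,
\[
\lVert V^\star-\vk\rVert_\infty\le\gamma^{hk}\Bigl(\lVert V^\star-V^{\pi_0}\rVert_\infty+\frac1{1-\gamma}\sum_{t=1}^k\frac{c_{t-1}}{\gamma^{ht}}\Bigr).
\]
\end{theorem}

\begin{proof}
Fix $k$, and put $W=\T^{h-1}\vk$ and $m=\max_s(\T W-\vkp)(s)$. Choosing a minimizer in each state in the stepsize condition gives a policy $g$ with $\T^gW=\T W$ and $D_\phi(g,\pi_k)\le\eta_kc_k$. Applying $\T^{h-1}$ to $\vk=\T^{\pi_k}\vk\le\T\vk$ gives $W\le\T W\le\vkp+m$. Therefore
\begin{equation}\label{eq:chain}
\T W-c_k\;\overset{(a)}{\le}\;\T^gW-\frac1{\eta_k}D_\phi(g,\pi_k)\;\overset{(b)}{\le}\;\T^{\pi_{k+1}}W\;\overset{(c)}{\le}\;\vkp+\gamma m .
\end{equation}
Here (a) is the choice of $g$. Step (b) holds because $\pi_{k+1}$ scores at least as well as $g$ in \eqref{eq:hpmd} and its own penalty is nonnegative. Step (c) is \eqref{eq:shift} applied to $W\le\vkp+m$, together with $\T^{\pi_{k+1}}\vkp=\vkp$.

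The two ends of \eqref{eq:chain} give $m\le c_k+\gamma m$, that is, $m\le c_k/(1-\gamma)$. Now let $\delta_k=\lVert V^\star-\vk\rVert_\infty$ and apply \eqref{eq:shift} $h$ times to $V^\star\le\vk+\delta_k$:
\[
V^\star\le\T W+\gamma^h\delta_k\le\vkp+m+\gamma^h\delta_k .
\]
Since $\vkp\le V^\star$, we get $\delta_{k+1}\le\gamma^h\delta_k+c_k/(1-\gamma)$. Divide by $\gamma^{h(k+1)}$ and sum over the iterations.
\end{proof}

We add some comments on the argument.

\begin{itemize}
\item \emph{What has been removed.} The table lists the work done by the two proofs. Only the last row is common to both.
\begin{center}
\small
\begin{tabular}{@{}p{0.2\linewidth}p{0.46\linewidth}p{0.25\linewidth}@{}}
\toprule
Task & Proof in \cite{pb} & Proof above\\
\midrule
The new policy is nearly greedy & Lemma~A.2, which invokes the three-point lemma \cite[Lemma~6]{xiao}, and so first-order optimality conditions and the three-point identity & Compare two values of the objective\\[3pt]
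Its value is nearly the lookahead value & Lemma~A.3: induction on the powers of $\T^{\pi_{k+1}}$, a geometric series and a limit & Solve $m\le c_k+\gamma m$\\[3pt]
Rate & Contract and unroll & Contract and unroll\\
\bottomrule
\end{tabular}
\end{center}

\item \emph{Why the three-point lemma is unnecessary.} Compared with the definition of a maximizer, that lemma gains the term $D_\phi(g,\pi_{k+1})$. This gain matters in analyses that telescope divergences across iterations. For the present theorem the term is discarded as soon as it is obtained.

\item \emph{Why this choice of $m$.} Since $W\le\T W$, the same number bounds both $\T W-\vkp$ and $W-\vkp$, which is what closes the estimate in one step. Using $W\le V^\star\le\vkp+\delta_{k+1}$ in (c) instead would give the rate $\gamma^h/(1-\gamma)$.

\item \emph{Other penalties.} The proof uses only $D_\phi\ge0$. It therefore covers any penalty $D:\Delta(\ma)^2\to[0,\infty]$ for which the maxima in the update and the minima in the stepsize condition are attained. Examples are total variation and Wasserstein distances. If the objective in \eqref{eq:hpmd} is maximized only up to $\epsilon_k$ in each state, then (b) loses $\epsilon_k$ and the bound holds with $c_k+\epsilon_k$ in place of $c_k$.
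\end{itemize}

\subsection{Sharpness of the Constant}\label{sec:sharp}

When $h=1$, the factor $1/(1-\gamma)$ in Theorem~\ref{thm:exact} can be replaced by $1$ \cite[Theorem~4.1]{johnson}. One might hope that a finer use of the mirror map would give a similar gain with lookahead. The next result, proved in Appendix~\ref{app:sharp}, rules this out.

\begin{proposition}\label{prop:sharp}
Let $h\ge2$, $\gamma\in(0,1)$ and $0\le K<1/(1-\gamma)$, and let $D_\phi$ be the Kullback--Leibler (KL) divergence. There are an MDP with $h+2$ states and two actions, a policy $\pi_0\in\relint(\Pi)$, and numbers $c_0,\eta_0>0$ satisfying the stepsize condition of Theorem~\ref{thm:exact}, such that
\[
\lVert V^\star-V^{\pi_1}\rVert_\infty>\gamma^h\lVert V^\star-V^{\pi_0}\rVert_\infty+Kc_0 .
\]
\end{proposition}

\section{Inexact Policy Mirror Descent with Lookahead}\label{sec:inexact}

Suppose now that only an estimate $\hat Q_k$ of $Q_h^{\pi_k}$ is available. In each state the update is then
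\begin{equation}\label{eq:inexact}
\pi_s^{k+1}\in\argmax_{p\in\Delta(\ma)}\Bigl\{\ps{\hat Q_k(s,\cdot),p}-\frac1{\eta_k}D_\phi(p,\pi^k_s)\Bigr\}.
\end{equation}
Let $\hat\mg_k$ be the set of policies $\pi$ with $\ps{\hat Q_k(s,\cdot),\pi_s}=\max_a\hat Q_k(s,a)$ for all $s$.

\begin{theorem}[Inexact $h$-PMD; see {\cite[Sec.~5.2]{pb}}]\label{thm:inexact}
Run \eqref{eq:inexact} from $\pi_0\in\relint(\Pi)$. Suppose that $\lVert\hat Q_k-Q_h^{\pi_k}\rVert_\infty\le b$ and $\eta_k\ge c_k^{-1}\lVert\min_{\pi\in\hat\mg_k}D_\phi(\pi,\pi_k)\rVert_\infty$ at every iteration, where $c_k>0$ and the minimum is taken in each state separately. Then, for all $k\ge0$,
\[
\lVert V^\star-\vk\rVert_\infty\le\gamma^{hk}\Bigl(\lVert V^\star-V^{\pi_0}\rVert_\infty+\frac1{1-\gamma}\sum_{t=1}^k\frac{c_{t-1}}{\gamma^{ht}}\Bigr)+\frac{2b\,(1-\gamma^{hk})}{(1-\gamma)(1-\gamma^h)} .
\]
\end{theorem}

Bounding $1-\gamma^{hk}$ by $1$ gives the statement in \cite{pb}, which is proved there through four further lemmas (B.1 to B.4). Here one additional display suffices; see Appendix~\ref{app:inexact}. The sample complexity and function approximation results of \cite{pb} combine this theorem with statistical bounds on $b$, which we do not revisit.

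\section{Related Work}

\noindent\textbf{PMD with Adaptive Stepsizes.} The algorithm and both convergence theorems are due to Protopapas and Barakat \cite{pb}, and theirs is the only earlier proof of Theorem~\ref{thm:exact} for general $h$ that we know. We keep their operator notation, their use of $\vk\le\T\vk$ and their final contraction step. The stepsize rule comes from Johnson, Pike-Burke and Rebeschini \cite{johnson}, who treat $h=1$. Chelu and Precup \cite{chelu} concurrently studied an update corresponding to $h=2$, and Liu, Li and Wei \cite{liu} later obtained the rate $\gamma$ with temporal difference evaluation. The analyses in \cite{johnson,pb,liu} all rest on the three-point lemma \cite{chenteboulle,xiao}.

\medskip
\noindent\textbf{Approximate Policy Iteration and Lookahead.} Bounding a worst-case difference of values by a constant plus $\gamma$ times itself is a classical device. We take it from the analysis of approximate PI by Bertsekas and Tsitsiklis \cite[Sec.~6.2]{bt}, where it is applied to the values of two consecutive policies. Here it is applied to $\T^h\vk-\vkp$. Related bounds for limited lookahead policies appear in \cite[Sec.~2.2]{bertsekas}. Efroni et al.\ established the rate $\gamma^h$ for PI with lookahead \cite{efroni18}, and then for approximately greedy steps with partial evaluation \cite[Theorem~4]{efroni19}. The latter bound has the same denominator $(1-\gamma)(1-\gamma^h)$ as Theorem~\ref{thm:inexact}. Its proof constructs a shifted sequence of values satisfying a consistency condition and iterates the policy's Bellman operator. The proof above needs neither step.

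\medskip
\noindent\textbf{Regularized Updates as Approximately Greedy Steps.} The principle behind step (b), that a penalized maximizer loses at most the penalty of its competitor, is also standard. Comparisons of this kind are basic to the theory of regularized MDPs \cite{geist}. Khodadadian et al.\ \cite{khodadadian} and Chen and Maguluri \cite{chenmaguluri} analyzed the KL update without lookahead as an approximation of PI. Song et al.\ \cite{song} proved convergence for Wasserstein and Sinkhorn penalties, also without lookahead. Nanda and Chen \cite{nanda} recently used only monotonicity and contraction of smoothed Bellman operators to analyze natural policy gradient and policy dual averaging with non-adaptive stepsizes.

\section{Conclusion}

The $\gamma^h$ rate of $h$-PMD follows from the definition of the update and the order property \eqref{eq:shift}, once the value of the new policy is measured against the lookahead value $\T^h\vk$. The argument handles exact and inexact action values alike, and for $h\ge2$ its factor $1/(1-\gamma)$ is the best possible. Since it uses only the sign of the penalty, the guarantee extends to proximal updates that do not come from a mirror map.

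\appendix

\section{Details and Proofs for Section~\ref{sec:exact}: Exact $h$-PMD}

\subsection{Existence of the Iterates}\label{app:defined}

The definition of the algorithm presupposes that the maximizers exist and that $\nabla\phi$ is defined at each iterate. For the Euclidean and KL divergences this is visible from the closed forms of the update. For completeness, we recall the standard reason for a general closed convex $\phi$ of Legendre type. It plays no part in the estimates.

Let $q\in\Delta(\ma)\cap\relint(\dom\phi)$ be the current iterate in some state. The objective is an affine function minus $\phi/\eta_k$. It is finite and upper semicontinuous on the simplex, so it has a maximizer $p$. Suppose that $p\notin\relint(\dom\phi)$, and let $f(\lambda)=\phi(p+\lambda(q-p))$. Essential smoothness gives $f'(\lambda)\to-\infty$ as $\lambda\downarrow0$ \cite[Lemma~26.2]{rockafellar}, and convexity gives $f(\lambda)-f(0)\le\lambda f'(\lambda)$. A small move from $p$ towards $q$ would then increase the objective, a contradiction. So $p\in\relint(\dom\phi)$, and the next update is defined.

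\subsection{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

\begin{proof}
Let $\alpha=1-\gamma^h$. The states are $0,1,\dots,h+1$. The action $\stay$ keeps the state and pays $0$. The action $\go$ moves from $i$ to $\min(i+1,h+1)$, and pays $\alpha$ at $i=0$, $1$ at $i=h$ and $0$ elsewhere. Then $V^\star(0)=\alpha+\gamma^h=1$ and $V^\star\le1$. As values are nonnegative, $\lVert V^\star-V^{\pi_0}\rVert_\infty\le1$ for every $\pi_0$.

Since $K(1-\gamma)<1$, we can fix $c_0>(1-\gamma)\alpha$ with $Kc_0<\alpha$. For $p\in(0,1/2]$, let $\pi_0(\go|s)=p$ in all states and let $\eta_0=\log(1/p)/c_0$. Every deterministic policy has KL divergence at most $\log(1/p)$ from $\pi_0$ in each state, so the stepsize condition holds.

Now let $p\to0$. Since $0\le V^{\pi_0}\le p/(1-\gamma)$, the vector $W=\T^{h-1}V^{\pi_0}$ tends to $\T^{h-1}\mathbf 0$, the best discounted reward obtainable in $h-1\ge1$ steps. Collecting the reward $1$ takes $h$ steps from state $1$ and $h+1$ steps from state $0$. Hence $W(0)\to\alpha$ and $W(1)\to0$, and
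\[
d:=Q_h^{\pi_0}(0,\go)-Q_h^{\pi_0}(0,\stay)=\alpha+\gamma W(1)-\gamma W(0)\longrightarrow(1-\gamma)\alpha<c_0 .
\]
The KL update is $\pi_1(a|s)\propto\pi_0(a|s)\exp(\eta_0Q_h^{\pi_0}(s,a))$. Thus $q:=\pi_1(\go|0)$ satisfies
\[
\frac q{1-q}=\frac p{1-p}\,e^{\eta_0d}=\frac{p^{\,1-d/c_0}}{1-p}\longrightarrow0 .
\]
The Bellman equation at state $0$ gives $V^{\pi_1}(0)\le q+\gamma V^{\pi_1}(0)$, so $V^{\pi_1}(0)\to0$. Consequently $V^\star(0)-V^{\pi_1}(0)\to1=\gamma^h+\alpha>\gamma^h+Kc_0$, and any sufficiently small $p$ proves the claim.
\end{proof}

\section{Proof for Section~\ref{sec:inexact}: Inexact $h$-PMD}\label{app:inexact}

\begin{proof}[Proof of Theorem~\ref{thm:inexact}]
Let $W=\T^{h-1}\vk$, so that $Q_h^{\pi_k}=r+\gamma PW$. The stepsize condition provides $g\in\hat\mg_k$ with $D_\phi(g,\pi_k)\le\eta_kc_k$. Replacing $Q_h^{\pi_k}$ by $\hat Q_k$ changes maxima and averages over actions by at most $b$. Comparing $\pi^{k+1}_s$ with $g_s$ in \eqref{eq:inexact} therefore gives, in every state $s$,
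\[
(\T W)(s)-b-c_k\le\ps{\hat Q_k(s,\cdot),g_s}-\frac1{\eta_k}D_\phi(g_s,\pi^k_s)\le\ps{\hat Q_k(s,\cdot),\pi_s^{k+1}}\le(\T^{\pi_{k+1}}W)(s)+b .
\]
So $\T W-(c_k+2b)\le\T^{\pi_{k+1}}W$. This replaces steps (a) and (b) of \eqref{eq:chain}, the only steps in the proof of Theorem~\ref{thm:exact} that use the update or the stepsize. The bound of that theorem thus holds with $c_k+2b$ in place of $c_k$. The extra term is
\[
\frac{2b}{1-\gamma}\sum_{t=1}^k\gamma^{h(k-t)}=\frac{2b\,(1-\gamma^{hk})}{(1-\gamma)(1-\gamma^h)} .\qedhere
\]
\end{proof}

\end{document}
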